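# Randomized Index Is Universal: The Power and Limits of Local Differential Privacy without Value Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy (LDP) is usually obtained by perturbing a user's values. Ye et al. recently showed that for subset counting a user can instead mix her true bits with dummies and conceal their indexes. We determine what this paradigm can do in general.

We present RIDE, a compiler that turns every $\epsilon$-LDP mechanism on $d$-bit records with finitely many outputs into an $(\epsilon+\delta)$-LDP randomized index mechanism, for any $\delta>0$. No true bit is inspected, altered or sent twice, and the collector decodes exactly the original output distribution. The slack $\delta$ is unavoidable. We then characterize the counting queries that randomized indexes answer with polynomial resources. With uniformly ordered reports, they are the low-weight approximate combinations of functions of weighted subset counts. With arbitrary order and repeated indexes, they are the predicates with small information-theoretic garblings, and error $1/4$ can always be upgraded to the accuracy of randomized response. Sampling without replacement lies strictly in between.

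## 1. Introduction

Service providers routinely gather statistics about what their users buy, read and click. Local differential privacy (LDP) [17] makes this possible without trusting the collector, and it has been deployed at scale [8, 10]. Its standard mechanisms descend from randomized response [21]: the user reads her value and distorts it.

Ye et al. [22] proposed a different source of deniability. In their protocol CRIAD, a user pads her bit vector with dummies, samples some positions, and sends the sampled bits without their indexes. They call this *randomized index* and use it to count the items that users hold in a category. Such a mechanism can be run by a party that moves encrypted bits around and never sees them.

Their work raises a basic question: **can randomized index replace value perturbation in general, and at what cost?** Subset counting is a favorable case, because a sampled bit is already an unbiased estimate of a normalized count. Other mechanisms hash, negate and compare their inputs, whereas each bit of an index report is only a copy or a constant. The following example shows how nonlinear information can still be conveyed.

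**Example.** *An interviewer wants to know whether a voter's sealed ballot has some property. The voter slips it into a large pile of random fake ballots. On top she writes the parity of the number of fakes with the property. The interviewer computes the same parity for the whole pile and subtracts. He learns whether her ballot has the property, and almost nothing else. If she sometimes hands in only fakes with a random bit on top, the result is randomized response.*

We develop this idea into RIDE (Randomized Index with DEcoys) and prove limits on every mechanism of this kind. Our contributions are as follows.

- **Universality.** Every finite $\epsilon$-LDP mechanism is reproduced exactly by an $(\epsilon+\delta)$-LDP index mechanism that samples without replacement (Theorem 2). The length is polynomial for all mechanisms that depend on a subset count. In general it is $2^{O(d)}$, and $2^{\Omega(d/\log d)}$ is necessary (Theorem 7). The slack cannot be zero (Theorem 3).
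- **Characterization.** We determine, up to polynomial factors, the cost of counting the users who satisfy a predicate. We do so for uniformly ordered reports (Theorem 4) and for unrestricted ones (Theorem 6). Both results allow an adaptive collector.
- **Separations.** Non-uniform order can reduce the cost from $2^{\Omega(d)}$ to polynomial (Theorem 5). Repeating indexes can reduce it from $2^{\Omega(\sqrt d)}$ to polynomial (Theorem 7).

All privacy guarantees are pure, and all results are unconditional. They concern accuracy and report length. We make no claim about running time or practical efficiency.

Section 2 defines the problem. Section 3 presents RIDE, and Section 4 adapts it to produce short reports. Section 5 proves the characterizations and separations. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries and Problem Definition

### 2.1 Local Differential Privacy

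A user's record is a vector $x\in\{0,1\}^d$ that indicates which of $d$ items she holds. Its number of ones is $|x|$. A *mechanism* $K$ has finitely many outputs and returns $z$ with probability $K(z|x)$.

**Definition 1 (LDP).** $K$ is $\epsilon$-LDP if $K(z|x)\le e^\epsilon K(z|x')$ for all $x,x',z$.

Randomized response $\mathrm{RR}_\epsilon$ keeps a bit with probability $e^\epsilon/(1+e^\epsilon)$ and flips it otherwise.

We also use the *leakage* $\Lambda(K)=\sum_z\max_xK(z|x)$, the exponential of maximal leakage [15]. The following facts are immediate from the definition.

- There is a distribution $\nu$ with $K(z|x)\le\Lambda(K)\nu(z)$ for all $x,z$.
- An $\epsilon$-LDP mechanism has leakage at most $e^\epsilon$.
- Post-processing does not increase leakage, and leakage is submultiplicative over independent runs.
- Appending any symbol with $Q$ possible values multiplies leakage by at most $Q$.

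### 2.2 Problem Definition

**Definition 2 (Index Mechanism).** An index mechanism $M$ of *length* $s$ draws a secret template $\sigma\in\{0,1,X_1,\dots,X_d\}^s$ independently of the record. It reports the string $\sigma(x)$ obtained by substituting $x_i$ for $X_i$. The constant entries are *dummies*.

The mechanism has *multiplicity* $r$ if no variable ever occurs more than $r$ times. The case $r=1$ is sampling *without replacement*. The mechanism is *uniform* if the law of $\sigma$ is invariant under permuting its positions.

Independence from the record is essential. Without it, a user could run any mechanism and spell out the result with dummies.

**Definition 3 (Realization).** $M$ *realizes* $K$ with *slack* $\delta$ if two conditions hold. First, a public decoder $D$ satisfies $D(M(x))\sim K(\cdot|x)$ for all $x$. Second, there is a randomized map $S$, the *simulator*, such that for all $x,y$,

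$$e^{-\delta/2}\Pr[S(K(x))=y]\le M(y|x)\le e^{\delta/2}\Pr[S(K(x))=y].\tag{1}$$

By (1), the privacy loss between any two records grows by at most $\delta$. In particular, if $K$ is $\epsilon$-LDP, then the entire report $M(x)$ is $(\epsilon+\delta)$-LDP.

**Definition 4 (Counting Protocol).** In an $\epsilon$-LDP index protocol, the collector queries $n$ users once each. It assigns each user an $\epsilon$-LDP index mechanism, which may depend on its coins and on earlier reports. The protocol counts $f:\{0,1\}^d\to\{0,1\}$ with *error* $\alpha$ if its estimate $\hat c$ satisfies, for all records $x^{(1)},\dots,x^{(n)}$,

$$\mathbb E\Big|\hat c-\sum_{j=1}^nf(x^{(j)})\Big|\le\alpha n.$$

Bounds on a protocol's length or multiplicity, and uniformity, refer to all mechanisms it may assign.

### 2.3 Existing Solutions and Their Limitations

**Value perturbation.** Each user sends $\mathrm{RR}_\epsilon(f(x))$. For fixed $\epsilon>0$, debiasing gives error $O(n^{-1/2})$, so constantly many users suffice for error $1/4$. This requires computing on the record.

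**CRIAD.** The protocol of [22] suppresses some ones in nearly full vectors. On all other records it is a uniform index mechanism without replacement. Its report carries no information beyond its number of ones. Section 5.2 shows how much this restriction costs.

## 3. RIDE: Randomized Index with Decoys

### 3.1 Design Rationale

Suppose that the desired output is a function $R(M(x))$ of an index report, but the report itself reveals too much. RIDE hides the report among decoys. It adds a tag that cancels the decoys' contribution to the sum of the values of $R$. The tag depends only on decoys, so it consists of dummies.

A rare list of decoys may fail to cover some record, which would violate pure LDP. RIDE therefore produces such lists on purpose in a branch that contains no true bit. Nearly all of their probability then comes from that branch.

### 3.2 The RIDE Protocol

Let $M$ be an index mechanism with at most $q$ distinct laws $M(\cdot|x)$. Let $R$ map its reports to $\mathbb Z_Q$. Fix $\gamma\in(0,1)$ and a positive distribution $\lambda$ on $\mathbb Z_Q$. The target mechanism is

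$$K(z|x)=(1-\gamma)\Pr[R(M(x))=z]+\gamma\lambda(z).\tag{2}$$

We require numbers $H,L\ge1$ and a decoy distribution $\nu$ such that, for all $x,y,z$,

$$K(z|x)\le H\lambda(z),\qquad(1-\gamma)M(y|x)\le L\,K(R(y)|x)\,\nu(y).\tag{3}$$

For $y$ in the support of $\nu$, define

$$w_{x,z}(y)=\frac{(1-\gamma)\,\mathbf 1[R(y)=z]\,M(y|x)}{K(z|x)\,\nu(y)}\in[0,L].$$

Its mean under $\nu$ is $\mu_{x,z}=1-\gamma\lambda(z)/K(z|x)\le1$. Given $\delta\in(0,1]$, set

$$\eta=\frac\delta{10},\qquad m=\left\lceil\frac{3L}{\eta^2}\ln\frac{2qQH(L+1)}{\gamma\eta^2}\right\rceil.$$

For a list $\mathbf y=(y_1,\dots,y_m)$, let $\bar w_{x,z}(\mathbf y)$ be the average of the $w_{x,z}(y_j)$. Let $B$ be the set of lists with $|\bar w_{x,z}(\mathbf y)-\mu_{x,z}|>\eta$ for some $x,z$. Let $\nu_B$ be the product distribution $\nu^m$ conditioned on $B$, or $\nu^m$ itself if $B$ is empty.

> **Algorithm 1: Workflow of RIDE** (sums are in $\mathbb Z_Q$)
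>
> *User side*
> 1. With probability $1-\gamma$, take the real branch. Draw $J$ uniformly from $\{1,\dots,m\}$ and set $y_J=M(x)$. Draw the other $y_j$ independently from $\nu$. Set $T=\sum_{j\ne J}R(y_j)$.
> 2. Otherwise, take the dummy branch. Independently draw $z\sim\lambda$ and $\mathbf y\sim(1-\eta)\nu^m+\eta\nu_B$. Set $T=\sum_jR(y_j)-z$.
> 3. Send $(\mathbf y,T)$.
>
> *Collector side*
>
> 4. Output $\sum_jR(y_j)-T$.

### 3.3 Privacy and Utility Analysis

**Theorem 1.** *Suppose that $M$ has length $s$ and multiplicity $r$, and that (3) holds. Then Algorithm 1 is an index mechanism of length $ms+\lceil\log_2Q\rceil$ and multiplicity $r$. It realizes $K$ with slack $\delta$.*

*Proof.* Everything except $y_J$ is generated independently of $x$. This gives the first claim. The collector outputs $R(M(x))$ in the real branch and a sample from $\lambda$ in the dummy branch, so its output has law (2).

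Each $w_{x,z}$ has variance at most $L$ under $\nu$, and there are at most $qQ$ such functions. Bernstein's inequality gives

$$\nu^m(B)\le2qQ\,e^{-m\eta^2/(3L)}\le\frac{\gamma\eta^2}{H(L+1)}.\tag{4}$$

Identify a report with $(\mathbf y,z)$, where $z$ is the decoded value. The real branch gives this report probability

$$\frac{1-\gamma}m\sum_j\mathbf 1[R(y_j)=z]\,M(y_j|x)\prod_{i\ne j}\nu(y_i)=\nu^m(\mathbf y)K(z|x)\bar w_{x,z}(\mathbf y).$$

Its total probability is therefore $a+c$, where

$$a=\nu^m(\mathbf y)\big[K(z|x)\bar w_{x,z}(\mathbf y)+\gamma(1-\eta)\lambda(z)\big],\qquad c=\gamma\eta\lambda(z)\nu_B(\mathbf y).$$

With probability $1-\gamma\eta$, the simulator keeps its input $z$ and attaches $\mathbf y\sim\nu^m$. Otherwise it draws a fresh pair from $\nu_B\times\lambda$. On input $K(x)$, it produces $(\mathbf y,z)$ with probability $a^*+c$, where

$$a^*=(1-\gamma\eta)\nu^m(\mathbf y)K(z|x).$$

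Suppose that $\mathbf y\notin B$. The bracket in $a$ equals $K(z|x)(1+\bar w_{x,z}-\mu_{x,z})-\gamma\eta\lambda(z)$. Since $\gamma\lambda(z)\le K(z|x)$, it lies between $(1-2\eta)K(z|x)$ and $(1+\eta)K(z|x)$. Hence

$$1-2\eta\le\frac{a+c}{a^*+c}\le\frac{1+\eta}{1-\eta}.\tag{5}$$

Suppose that $\mathbf y\in B$. Both $a$ and $a^*$ are at most $\nu^m(\mathbf y)H(L+1)\lambda(z)$, which is at most $\eta c$ by (4). So (5) holds again.

As $\eta\le1/10$, the interval in (5) lies within $[e^{-5\eta},e^{5\eta}]$. This proves (1). ∎

### 3.4 Realizing Every LDP Mechanism

**Theorem 2 (Universality).** *Let $K$ be an $\epsilon$-LDP mechanism with $b$-bit outputs, and let $\delta\in(0,1]$. Then $K$ is realized with slack $\delta$ by an index mechanism without replacement of length*

$$b+O\big(d\,q^2\,\delta^{-2}(\epsilon+\ln(2q/\delta))\big).$$

*Here $q=d+1$ if $K(\cdot|x)$ depends only on $|x|$, and $q=2^d$ in general.*

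*Proof.* Discard outputs that never occur. By LDP, all remaining entries of $K$ are positive. In the first case, let $A(x)$ be a uniformly shuffled copy of $x$, and call $|x|$ the *type* of $x$. In the general case, let $A(x)=x$, and call $x$ its own type. There are $q$ types, and the type can be read from $A(x)$.

*Step 1: $K$ has $Q\le q$ outputs.* Put

$$\lambda=K(\cdot|0),\qquad\gamma=e^{-\epsilon}/2,\qquad K'=\frac{K-\gamma\lambda}{1-\gamma}.$$

Since $\gamma\lambda(z)\le K(z|x)/2$, the kernel $K'$ is a mechanism with positive entries.

Sample from $K'$ by inverting its distribution function at a uniform point of $[0,1)$. The breakpoints for all types cut $[0,1)$ into at most $q^2$ intervals. The label $\omega$ of the interval hit is independent of $x$. Together with the type, it determines the sample. Thus $M(x)=(A(x),\omega)$ is an index mechanism without replacement of length $O(d)$, and some map $R$ satisfies $R(M(x))\sim K'(\cdot|x)$. Equation (2) holds.

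For each type and each $z$, take the law of $M(x)$ conditioned on $R(M(x))=z$. Let $\nu$ be the average of these $qQ$ laws. Then

$$(1-\gamma)M(y|x)\le qQ(1-\gamma)K'(R(y)|x)\nu(y)\le q^2K(R(y)|x)\nu(y).$$

So (3) holds with $L=q^2$ and $H=e^\epsilon$, and Theorem 1 applies.

*Step 2: any number of outputs.* Consider the polytope

$$\Big\{u\ge0:\ \sum_zu_zK(z|x)=1\text{ for all }x\Big\}.$$

It has at most $q$ distinct equality constraints, so each vertex has at most $q$ nonzero coordinates. It contains the all-ones vector. By Carathéodory's theorem, $\mathbf 1=\sum_l\pi_lu^l$ is a convex combination of at most $2^b+1$ vertices.

Each $K_l(z|x)=u^l_zK(z|x)$ is an $\epsilon$-LDP mechanism covered by Step 1. The user draws $l\sim\pi$ and writes it in $b+1$ dummies. She then runs the realization of $K_l$, padded to a common length. The decoded law is $\sum_l\pi_lK_l=K$.

Given $z$, the simulator draws $l$ with probability $\pi_lu^l_z$ and runs the simulator for $K_l$. The pair $(l,z)$ then has law $\pi_lK_l(z|x)$, so (1) is inherited from Step 1. ∎

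**Subset counting.** In any protocol that estimates $\sum_j|x^{(j)}|$ from one report per user, each user may first shuffle her record. This does not increase the worst-case expected error, and it makes her mechanism depend only on $|x|$. So randomized indexes match the worst-case accuracy of every such finite-output $\epsilon$-LDP protocol, with budget $\epsilon+\delta$ and polynomial length.

The slack cannot be removed, even for randomized response.

**Theorem 3.** *Let $f$ depend on at least two variables, and let $\epsilon>0$ and $\delta\ge0$. Let $M$ be an $(\epsilon+\delta)$-LDP index mechanism of length $s$. Suppose that $D(M(x))=f(x)$ with probability at least $p=e^\epsilon/(1+e^\epsilon)$ for all $x$. Then*

$$e^\delta-1\ge\frac{\tanh(\epsilon/2)}s.$$

*Proof.* If $f$ depends on $x_i$, then two records differing only at $i$ have reports at total variation distance at least $2p-1=\tanh(\epsilon/2)$. So $X_i$ occurs in the template with at least this probability.

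Let $f$ depend on $x_i$ and $x_j$. Two records $x\le x'$ of the chain $0,\ e_i,\ e_i+e_j$ have the same value of $f$. They differ at $i$ or at $j$. Every report bit is monotone in the record, so

$$\mathbb E|M(x')|-\mathbb E|M(x)|\ge\tanh(\epsilon/2).$$

Their reports are thus at distance at least $\tanh(\epsilon/2)/s$.

Now take $x''$ with the opposite value of $f$, and let $A=D^{-1}(f(x))$.

- On $A$, both $M(\cdot|x)$ and $M(\cdot|x')$ have mass at least $p$. Both are dominated by $e^{\epsilon+\delta}M(\cdot|x'')$, whose mass there is at most $e^\delta p$.
- Outside $A$, both have mass at most $1-p$. Both dominate $e^{-\epsilon-\delta}M(\cdot|x'')$, whose mass there is at least $e^{-\delta}(1-p)$.

Their distance is therefore at most $(e^\delta-1)p+(1-e^{-\delta})(1-p)\le e^\delta-1$. ∎

## 4. Customizing RIDE for Short Reports

Theorem 2 hides the whole record, which can take exponentially many decoys. This section gives three ways to hide less.

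### 4.1 Leaky Reports

**Lemma 1.** *Let $M$ be an index mechanism of length $s$, multiplicity $r$ and leakage $\Lambda$, and let $R$ be Boolean. Let $K$ output $R(M(x))$ with probability $1-\gamma$ and a fair coin otherwise. Then $K$ is realized with slack $\delta$, multiplicity $r$ and length $s\cdot\mathrm{poly}(d,\Lambda,1/\gamma,1/\delta)$.*

*Proof.* Take $\lambda$ uniform and $\nu$ with $M(y|x)\le\Lambda\nu(y)$. Since $K(z|x)\ge\gamma/2$, Theorem 1 applies with $H=2$, $L=2\Lambda/\gamma$ and $q=2^d$. ∎

The choice $\gamma=2/(1+e^\epsilon)$ gives $K(x)=\mathrm{RR}_\epsilon(R(M(x)))$.

### 4.2 Multiple Lists

**Lemma 2.** *Let $M_1,\dots,M_N$ be index mechanisms of length at most $s$ and leakage at most $\Lambda$. Let $R_1,\dots,R_N$ take values in $\mathbb Z_Q$. There is an index mechanism that runs each $M_i$ once, independently, and whose report determines $\sum_iR_i(M_i(x))$. It has leakage at most $eQ$ and length $O(dN^3\Lambda^2s+\log Q)$.*

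*Proof.* Choose $\nu_i$ with $M_i(y|x)\le\Lambda\nu_i(y)$, and put $m=\lceil dN^2\Lambda^2\rceil$. For each $i$, place $M_i(x)$ at a uniform position among $m-1$ independent decoys from $\nu_i$. Append a single tag, the sum of $R_i(y)$ over all $i$ and all decoys $y$ in list $i$. Subtracting the tag from the sum over all entries gives the desired value.

The leakage of list $i$ is

$$\mathbb E_{\mathbf y\sim\nu_i^m}\max_x\frac1m\sum_j\frac{M_i(y_j|x)}{\nu_i(y_j)}\le1+\Lambda\sqrt{\frac{d\ln2}{2m}}\le1+\frac1N.$$

This is Hoeffding's bound for the expected maximum of $2^d$ averages of independent variables in $[0,\Lambda]$ with mean one. The $N$ lists together have leakage at most $e$, and the tag multiplies it by at most $Q$. ∎

### 4.3 Multiple Output Bits

A mechanism $E$ is *decomposable* of size $g$ if it outputs $g$ bits of the form $a_jx_{i(j)}\oplus c_j$. The indexes $i(j)$ are fixed, and the vector $(a,c)$ is random and independent of $x$. Such a mechanism can negate true bits. RIDE removes these negations.

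**Lemma 3.** *Let $E$ be decomposable of size $g$, and let $\beta,\delta\in(0,1)$. There is an index mechanism of length $O(g^3\delta^{-2}\ln(2g/(\beta\delta)))$ that satisfies (1) with $K=E$. Its decoded output is within total variation distance $\beta$ of $E(x)$.*

*Proof.* Apply Theorem 1 to three-bit records $(u,a,c)$. Let $M$ be the identity, $R=au\oplus c$, and $\nu,\lambda$ uniform. Use $\gamma=\beta/g$ and slack $\delta/g$. Condition (3) holds with $L=8$ and $H=2$.

The resulting gadget has length $O(g^2\delta^{-2}\ln(2g/(\beta\delta)))$. It decodes to $au\oplus c$ except with probability at most $\beta/g$. Its law is within a factor $e^{\pm\delta/(2g)}$ of a fixed post-processing of that bit.

Draw $(a,c)$ and run independent gadgets on $(x_{i(j)},a_j,c_j)$, treating $a_j$ and $c_j$ as dummies. Multiplying the $g$ bounds and averaging over $(a,c)$ gives (1). A union bound gives the decoding claim. ∎

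We use the following known result [11, 14]. If $f$ has a formula or a mod-2 branching program of size $W$, then it has a *perfect garbling* of size $\mathrm{poly}(W)$. This is a decomposable mechanism whose output determines $f(x)$ and whose law depends only on $f(x)$.

Suppose that each output bit of an $\epsilon$-LDP mechanism is computed from the record and the coins by a polynomial-size formula or branching program. Garble these bits independently, with the coins included in the garbler's randomness, and apply Lemma 3. This gives an $(\epsilon+\delta)$-LDP index mechanism of polynomial length that reproduces the original up to distance $\beta$.

## 5. The Cost of Counting via Randomized Index

We now determine which predicates can be counted with few users and short reports.

### 5.1 From Many Users to One

Fix $\epsilon,s,r$. Let $\mathcal C$ be the class of $\epsilon$-LDP index mechanisms of length at most $s$ and multiplicity $r$, or its subclass of uniform mechanisms. Let $\mathcal P$ be the convex hull of the functions $x\mapsto\Pr[M(x)\in A]$, over all $M\in\mathcal C$ and all sets $A$ of reports. It is compact, because there are finitely many templates and the constraints are closed.

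**Lemma 4.** *If a protocol over $\mathcal C$ counts $f$ with $n$ users and error $\alpha$, then there are $p\in\mathcal P$ and $c_0\in\mathbb R$ with*

$$|f(x)-c_0-np(x)|\le\alpha\quad\text{for all }x.\tag{6}$$

*If $\alpha\le1/4$ and $f$ is nonconstant, there is also $\theta\in[0,1]$ with*

$$(2f(x)-1)(p(x)-\theta)\ge\frac1{4n}\quad\text{for all }x.\tag{7}$$

*Proof.* Let $P,P'$ be distributions on records, and write $Pf$ for $\mathbb E_{x\sim P}f(x)$. Put $\Delta=\max_{p\in\mathcal P}(P-P')p$. For every mechanism in $\mathcal C$, the reports under $P$ and $P'$ are at distance at most $\Delta$.

Run the protocol on independent records from $P$, and on independent records from $P'$. Coupling the two runs user by user shows that the transcripts are at distance at most $n\Delta$.

We may clip $\hat c$ to $[0,n]$. In the two runs, the mean of $\hat c/n$ is within $\alpha$ of $Pf$ and $P'f$ respectively. Hence $(P-P')f\le2\alpha+n\Delta$, that is,

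$$\max_{P,P'}\ \min_{p\in\mathcal P}\ (P-P')(f-np)\le2\alpha.$$

By the minimax theorem, a single $p$ works for all $P,P'$. The values of $f-np$ then lie in an interval of length $2\alpha$, which gives (6).

For (7), take $\theta=(1/2-c_0)/n$. It lies between two values of $p$, and hence in $[0,1]$. ∎

### 5.2 Uniform Order

An *$(s,r)$-count gate* is a function $g(x)=\phi(\sum_ia_ix_i)$. Here $\phi:\{0,\dots,s\}\to\{0,1\}$ is arbitrary, and the $a_i$ are integers with $0\le a_i\le r$ and $\sum_ia_i\le s$. For $r=1$, a gate is a function of one subset count.

We say that $f$ has an *$\alpha$-approximation of weight $n$* if some constant $c_0$ and some distribution over gates satisfy

$$|f(x)-c_0-n\,\mathbb E_g\,g(x)|\le\alpha\quad\text{for all }x.$$

**Theorem 4.** *Fix $s,r$ and $\eta\in(0,1)$.*

1. *If a uniform protocol of length $s$ and multiplicity $r$ counts $f$ with $n$ users and error $\alpha$, then $f$ has an $\alpha$-approximation of weight $n$ by $(s,r)$-count gates.*
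2. *Given such an approximation, a non-adaptive uniform $1$-LDP protocol of length $s$ and multiplicity $r$ counts $f$ with $O(n^2s^2/\eta^2)$ users and error $\alpha+\eta$.*
3. *Given such an approximation, a $1$-LDP protocol without replacement achieves the same error with $O(n^2/\eta^2)$ users and length $\mathrm{poly}(d,s)$.*

*Proof.* (1) Shuffling the report of a uniform mechanism does not change its law. For a fixed template, the probability that the shuffled report lies in $A$ depends only on its number of ones. This number is a constant plus $\sum_ia_ix_i$, where $a_i$ counts the occurrences of $X_i$. A $[0,1]$-valued function of this sum is a mixture of gates. So every $p\in\mathcal P$ is a mixture of gates, and (6) gives the claim.

(2) Assign each user an independent random gate. With probability $1/(s+2)$, she shuffles $a_i$ copies of each $x_i$, padded with zeros to length $s$. Otherwise she shuffles $s$ dummies whose number of ones is uniform on $\{0,\dots,s\}$.

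Every count of ones has probability $1/(s+2)$ or $2/(s+2)$, so the report is $1$-LDP. If it has $k$ ones, then $(s+2)\phi(k)-\sum_{j=0}^s\phi(j)$ is an unbiased estimate of $g(x)$ with variance $O(s^2)$. Multiplying by $n$ and adding $c_0$ estimates $f(x)$ with bias at most $\alpha$ and variance $O(n^2s^2)$. Sum these independent estimates.

(3) Apply Lemma 2 with $M_i(x)=x_i$, $R_i(y)=a_iy$ and $Q=s+1$. The report uses each variable once, determines $g(x)$, and has leakage at most $e(s+1)$. Lemma 1 then realizes $\mathrm{RR}_{1/2}(g(x))$ with slack $1/2$. This gives an unbiased estimate of $g(x)$ with constant variance, and we finish as in (2). ∎

So sampling without replacement in an arbitrary order is at least as powerful as uniform order. It can be exponentially more powerful.

**Theorem 5.** *Let $d$ be even and $f(u,v)=\bigoplus_{i\le d/2}u_iv_i$. Every uniform protocol of length $s$ and multiplicity $r$ that counts $f$ with error $1/4$ has*

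$$n\ge\frac{2^{d/4}}{8(w+1)^2},\qquad w=\min(s,rd).$$

*In contrast, for fixed $\epsilon>0$, the mechanism $\mathrm{RR}_\epsilon(f(x))$ is realized without replacement with slack $\delta$ and length $\mathrm{poly}(d,1/\delta)$.*

*Proof.* A gate depends only on a weighted count of $u$ and a weighted count of $v$. It is therefore a sum of at most $(w+1)^2$ indicators of product sets $U\times V$.

The matrix $(2f(u,v)-1)$ is a Hadamard matrix of order $2^{d/2}$, so its operator norm is $2^{d/4}$. Under the uniform distribution, its correlation with the indicator of any product set is thus at most $2^{-d/4}$ in absolute value. Averaging (7) over $x$ gives

$$\frac1{4n}\le\big((w+1)^2+1\big)2^{-d/4},$$

which implies the lower bound.

For the upper bound, apply Lemma 2 with $M_i=(u_i,v_i)$, $R_i=u_iv_i$ and $Q=2$. Then apply Lemma 1. ∎

For $r=1$, the sampling rule of CRIAD, this lower bound holds however many dummies are used.

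### 5.3 Sampling with Replacement

A *$\delta$-garbling* of $f$ is a decomposable mechanism $E$ with two properties. The value $f(x)$ can be decoded from $E(x)$ with error probability at most $\delta$. Also, $E(y|x)\le e^\delta E(y|x')$ for all $y$ whenever $f(x)=f(x')$. The case $\delta=0$ is a perfect garbling.

**Theorem 6.** *For a family of predicates $f$, one for each $d$, the following are equivalent.*

- *(a) A $1$-LDP index protocol counts $f$ with error $1/4$, using $\mathrm{poly}(d)$ users and length $\mathrm{poly}(d)$.*
- *(b) For each fixed $\epsilon>0$ and all $\beta,\delta\in(0,1)$, an index mechanism of length $\mathrm{poly}(d,1/\delta,\log(1/\beta))$ realizes $\mathrm{RR}_\epsilon(Z_x)$ with slack $\delta$. Here $Z_x$ is a bit that equals $f(x)$ with probability at least $1-\beta$.*
- *(c) For all $\delta\in(0,1)$, $f$ has a $\delta$-garbling of size $\mathrm{poly}(d,1/\delta)$.*
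- *(d) $f$ has a $\frac1{10}$-garbling of size $\mathrm{poly}(d)$.*

*Proof.* We may assume that $f$ is nonconstant.

*(a) ⇒ (b).* Take $p$ and $\theta$ from (7). By Carathéodory's theorem, $p$ is a mixture of at most $2^d+1$ functions $\Pr[M(x)\in A]$. Draw a component, write its label in $d+1$ dummies, and run it. This gives a single $1$-LDP index mechanism with a test that accepts with probability $p(x)$.

Apply Lemma 2 to $N=\lceil8n^2\ln(1/\beta)\rceil$ copies of this mechanism, with $Q=N+1$. The resulting mechanism $M^*$ has leakage at most $e(N+1)$. Its report determines a sample of $\mathrm{Bin}(N,p(x))$.

Let $Z_x$ indicate whether this sample exceeds $N\theta$. By (7) and Hoeffding's inequality,

$$\Pr[Z_x\ne f(x)]\le e^{-N/(8n^2)}\le\beta.$$

Applying Lemma 1 to $M^*$ proves (b).

*(b) ⇒ (a).* Take $\epsilon=\delta=1/2$ and $\beta=1/8$. Debiasing gives error $1/8+O(n^{-1/2})$.

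*(a) ⇒ (c).* Construct $M^*$ with $\beta=\delta^2/4$. Apply Lemma 1 with $\gamma=\delta$ and slack $\delta/2$. The decoded bit is wrong with probability at most $\delta/2+\beta\le\delta$.

If $f(x)=f(x')$, the decoded bits have likelihood ratio at most $1+2\beta/\gamma\le e^{\delta/2}$. By (1), the reports have likelihood ratio at most $e^\delta$.

It remains to make the report decomposable. Replace each position by $d$ bits. If the position holds a dummy, use uniform bits whose XOR is that dummy. If it holds $X_i$, use uniform bits whose XOR is zero, and add $x_i$ to the $i$-th. This mechanism is decomposable. Its output is a uniform XOR-sharing of the report, so correctness and privacy are unchanged.

*(c) ⇒ (d)* is immediate.

*(d) ⇒ (a).* A $\frac1{10}$-garbling has leakage at most $2e^{1/10}$. Apply Lemma 3 with $\beta=1/40$ and $\delta=1/2$. This gives an index mechanism of polynomial length and constant leakage, from which $f(x)$ is decoded with error at most $1/8$. Apply Lemma 1, and finish as in (b) ⇒ (a). ∎

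Theorem 6 is an all-or-nothing law. Either polynomial resources cannot reach error $1/4$, or polynomial-length reports essentially match randomized response without any adaptivity.

### 5.4 Sampling without Replacement

Finally, we show that some predicates require many repetitions of an index. Identify $\{0,1\}^k$ with the field $\mathrm{GF}(2^k)$. A record is $x=(a,b,v)$ with $a,b\in\{0,1\}^k$ and $v\in\{0,1\}^t$, so $d=2k+t$. Following the powering construction of [1], define

$$f_{k,t}(a,b,v)=\Big\langle b,\ \sum_{j=1}^tv_ja^{j-1}\Big\rangle\bmod2.$$

This is the parity of a subset count of $v$, where the user's own bits $(a,b)$ select the subset.

Each Horner step $\xi\mapsto a\xi+v_j$ acts linearly over $\mathrm{GF}(2)$ on $(\xi,1)$, with matrix entries affine in $x$. So $f_{k,t}$ has a mod-2 branching program of polynomial size. By Theorem 6, it can be counted with polynomial resources when indexes may repeat.

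**Theorem 7.** *If an $\epsilon$-LDP index protocol of length $s$ and multiplicity $r$ counts $f_{k,t}$ with $n$ users and error $1/4$, then*

$$\frac1{4n}\le\sqrt{2t\,2^{-k}}+e^\epsilon(s+1)^{2kr}\,2^{k-t}.\tag{8}$$

*In particular, the following hold for $\epsilon\le1$.*

1. *If $k=\lceil\sqrt t\rceil$ and $r=1$, then $ns\ge2^{\Omega(\sqrt d)}$.*
2. *If $c\ge1$ is fixed, $k=\lceil(2c+2)\log_2t\rceil$ and $n\le d^c$, then $r\log(s+1)=\Omega(d/\log d)$.*

*Proof.* Put $\chi_v(a,b)=2f_{k,t}(a,b,v)-1$. Inner products of functions below are expectations over uniform $(a,b)$. For $v\ne v'$, the value $\langle\chi_v,\chi_{v'}\rangle$ is the probability that a nonzero polynomial of degree less than $t$ vanishes at $a$. It is therefore at most $t2^{-k}$.

Average (7) over uniform $x$ and choose the best component of $p$. This gives $M\in\mathcal C$ and a function $h=\mathbf 1_A-\theta$, with values in $[-1,1]$, such that

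$$\mathbb E\big[\chi_v(a,b)\,h(M(a,b,v))\big]\ge\frac1{4n}.\tag{9}$$

Let $\zeta$ consist of the report $\sigma(0,0,v)$ and the positions in $\sigma$ of each of the $2k$ variables of $(a,b)$. There are at most $(s+1)^{2kr}$ position patterns. The leakage facts of Section 2.1 give

$$\sum_\zeta\max_v\Pr[\zeta\mid v]\le e^\epsilon(s+1)^{2kr}.\tag{10}$$

From $\zeta$ one can compute $\sigma(a,b,v)$ for every $(a,b)$. So $h_\zeta(a,b)=h(\sigma(a,b,v))$ is determined by $\zeta$. Since $(a,b)$ is independent of $(v,\sigma)$, the left side of (9) equals $\mathbb E\langle\chi_v,h_\zeta\rangle$.

Put $\tau=\sqrt{2t2^{-k}}$ and $V_\zeta=\{v:\langle\chi_v,h_\zeta\rangle>\tau\}$. By Cauchy–Schwarz,

$$|V_\zeta|^2\tau^2\le\Big\|\sum_{v\in V_\zeta}\chi_v\Big\|^2\le|V_\zeta|+|V_\zeta|^2\,t2^{-k}.$$

Hence $|V_\zeta|\le2^k$. Together with (10), this gives

$$\mathbb E\langle\chi_v,h_\zeta\rangle\le\tau+2^{-t}\sum_\zeta\sum_{v\in V_\zeta}\Pr[\zeta\mid v]\le\tau+2^{k-t}e^\epsilon(s+1)^{2kr}.$$

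This proves (8). For $\epsilon\le1$, it follows that either $n\ge1/(8\tau)$ or

$$\log_2n+2kr\log_2(s+1)\ge t-k-O(1).$$

In case 1, each alternative gives the claim. In case 2, we have $\tau\le\sqrt2\,t^{-c-1/2}$. So the first alternative fails for large $t$, and the second gives the claim. ∎

A realization of $\mathrm{RR}_{1/2}(f_{k,t}(x))$ with slack $1/2$ yields a $1$-LDP protocol with constantly many users. By case 2, such a realization without replacement has length $2^{\Omega(d/\log d)}$. The exponent in Theorem 2 is therefore optimal up to a logarithmic factor.

## 6. Related Work

**Privacy without Local Perturbation.** Ye et al. [22] introduced randomized index and analyzed it for subset counting. Definition 2 abstracts the data-independent part of their design. In the shuffle model, dummies are used for histograms in [18]. Murakami et al. [19] let a shuffler sample, pad and uniformly permute unperturbed inputs. These works design protocols for particular statistics. We know of no earlier universality theorem, characterization or lower bound for index mechanisms. Compression of local randomizers [12] also uses indexes, but there the index depends on the data and is sent to the collector.

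**Randomized Encodings.** Decomposable encodings originate in private simultaneous messages [11] and randomizing polynomials [14]. Ball et al. [4] proved an $\Omega(d^2/\log d)$ size bound by Nečiporuk's method, and Beimel et al. [6] extended it to weak privacy. Theorem 7 adapts their idea of recovering a subfunction from the encodings of a few variables. Encodings in which each input affects few output bits were studied in [3]. Bitansky et al. [7] proved that shuffling is universal when users compute encodings of their inputs. In our model, nobody computes on the input before it reaches the collector.

**Proof Techniques.** Hiding one sample among independent decoys is the idea behind the convex split lemma [2]. Our dummy branch plays the role of a privacy blanket [5]. RIDE combines these with a cancelling tag to obtain exact decoding and pure privacy. The reduction to few outputs in Theorem 2 follows the linear programming view of [16]. Lemma 4 is a duality argument in the spirit of [9, 20]. The lower bound in Theorem 5 applies the argument of Hajnal et al. [13] for depth-two threshold circuits.

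## 7. Conclusion

We have shown that randomized index can replace value perturbation in every finite LDP mechanism, at an arbitrarily small but unavoidable cost in privacy. Its efficiency depends on how indexes are drawn. Uniform order captures low-weight combinations of count gates, and sampling without replacement in an arbitrary order is exponentially stronger. Sampling with replacement is stronger again and is polynomially equivalent to garbling.

Two quantitative gaps remain. The worst-case length without replacement lies between $2^{\Omega(d/\log d)}$ and $2^{O(d)}$. Our bounds on its dependence on the slack are $\Omega(1/\delta)$ and $O(\delta^{-2}\log(1/\delta))$.
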